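# Sharp Stability Bounds for Deformed Decompression

Claude

*Autonomous unpublished manuscript*

## Abstract

Deformed decompression (DD) predicts the spectral density of a large covariance matrix from that of a submatrix, by raising the aspect ratio from $c$ to $\tau c$. Its known stability guarantee is linearized, grows with $\tau$, and holds only away from the real axis. We determine how far this guarantee can be improved. Let $\tau\ge2$ and $\tau c\le1$, and consider laws with condition number at most $\kappa$, where $\kappa$ exceeds an absolute constant. An input error $\varepsilon$ in total variation then produces a worst-case output error of order $\min\{1,\varepsilon\log(\kappa/(\tau c\varepsilon))\}$, with absolute constants. Thus the worst-case error does not grow with $\tau$ at a fixed target ratio, but DD is not Lipschitz. The lower bound is attained by two limiting sample covariance laws. With no bound on the condition number, two such laws at distance $\varepsilon$ can be sent to distance $1-\varepsilon$. Consequently, no free convolution power of order greater than one is uniformly continuous in total variation. We also find the exact threshold in $\tau$ for uniform continuity on laws of bounded condition number, and the optimal $L^2$ growth rate above the real axis for laws of bounded second moment.

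## 1 Introduction

Covariance matrices are often too large to diagonalize or store, while their principal submatrices are cheap. Spectral decompression exploits this gap: one fits a density to the eigenvalues of a submatrix and evolves it to the size of the full matrix. Free decompression [2, 3] does this for unitarily invariant ensembles. For sample covariance matrices, Ameli, van der Heide, Hodgkinson and Mahoney [1] introduced *deformed decompression* (DD), which carries the limiting spectral law at aspect ratio $c$ to the law at ratio $\tau c$.

The fitted density is never exact, so the value of the method depends on what the evolution does to the fitting error. The guarantee in [1, Section 3 and Appendix D] concerns band-limited perturbations under the linearized flow. It bounds their growth in $L^2$, on a line at height $y>0$, by a power of $\tau$. The exponent depends on the law, the bandwidth, the height and the range of $\tau$, and the bound can degenerate as $y\to0$. The predicted density, however, is read off at $y=0$. This leaves two questions: whether the density itself is stable, and whether its error must grow with $\tau$.

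**Contributions.** We answer both questions for the nonlinear flow. Specifically, we

- determine the worst-case total variation error up to absolute constants, for $\tau\ge2$, $\tau c\le1$ and every sufficiently large bound on the condition number;
- construct, for $\tau c\le1$, two covariance laws that almost coincide before DD and are almost mutually singular after it;
- show that DD is uniformly continuous in total variation on laws of bounded condition number exactly when $\tau(1-c)\ge1$;
- show that, for fixed $c$ and $y$ and bounded second moments, the worst-case $L^2$ amplification has order $\tau^{1/6}$, or $\tau^{7/6}$ for the companion transform used in [1].

Section 2 reviews earlier work. Section 3 states the results in total variation, and Section 4 treats lines above the real axis. Section 5 concludes. All proofs are in the appendices.

## 2 Background and Related Work

Free convolution behaves well in weak metrics. Bercovici and Voiculescu [7] proved that convolution with a fixed law does not increase Kolmogorov distance. This applies to DD, which is a free multiplicative convolution, but it does not control densities. For additive convolution, Kargin [12] and Bao, Erdős and Schnelli [4] compared densities at regular points of the bulk. Their constants depend on the measures and on the location. Our upper bound covers edges, cusps and arbitrarily many bulks with one absolute constant. We are not aware of an earlier sharp modulus in total variation.

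**Connection with Complex Analysis.** The upper bounds use several existing ideas. Biane [8] and Huang [11] described the boundary of a subordination domain as a graph, and our cube-root estimate follows Biane's argument. The derivative formula in Lemma 7 is of the kind found by Belinschi and Shlyakhtenko [6]. Lemma 8 rests on hyperbolic convexity. Solynin [14] proved such convexity for fixed point functions in the disc, and Brown Flinn [9] used hyperbolic convexity to bound lengths. The logarithm then arises as in the classical inequalities of Kolmogorov and Zygmund [10]. Our main construction shows that covariance laws realize this logarithmic loss in full.

## 3 Stability of Deformed Decompression

All laws are compactly supported in $[0,\infty)$. Fix $c\in(0,1]$ and $\tau>1$, and put $\Delta=(\tau-1)c$. The companion of a law $\nu$ is $\underline\nu=(1-c)\delta_0+c\nu$, and its deformed decompression $\mathsf D\nu$ is defined by

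$$(1-\tau c)\delta_0+\tau c\,\mathsf D\nu=\underline\nu^{\boxplus\tau}.$$

By [1, Section 3 and Appendix C.2], $\mathsf D\nu=\nu\boxtimes\beta_{c,\tau}$ for a free binomial law $\beta_{c,\tau}$. We call $\nu_\Sigma\boxtimes\mathrm{MP}_c$ the *covariance law* with population $\nu_\Sigma$, where $\mathrm{MP}_c$ is the Marchenko–Pastur law. DD sends it to $\nu_\Sigma\boxtimes\mathrm{MP}_{\tau c}$.

Let $d_{\mathrm{TV}}$ be total variation distance, which is half the $L^1$ distance when densities exist. Since DD commutes with dilations, its worst-case error at condition number $\kappa$ is

$$\mathcal M(\varepsilon,\kappa)=\sup\bigl\{d_{\mathrm{TV}}(\mathsf D\nu,\mathsf D\nu'):\ \nu,\nu'\text{ supported in }[1,\kappa],\ d_{\mathrm{TV}}(\nu,\nu')\le\varepsilon\bigr\}.$$

> **Theorem 1.** There is an absolute constant $\kappa_0$ such that, for all $\tau\ge2$, $\tau c\le1$, $\kappa\ge\kappa_0$ and $\varepsilon\in(0,1]$,
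> $$\mathcal M(\varepsilon,\kappa)\asymp\min\Bigl\{1,\ \varepsilon\log\frac{\kappa}{\tau c\,\varepsilon}\Bigr\},$$
> with absolute implied constants. The lower bound is attained by two covariance laws with finitely supported populations.

The three experiments in [1, Section 5] all have $\tau\ge2$ and $\tau c\le1$. Theorem 1 follows from the next two results, with $A=2$.

**Theorem 2 (Upper Bound).** *Suppose $\tau(1-c)\ge1$. If $\nu-\nu'$ is supported in $[1,\kappa]$ and $d_{\mathrm{TV}}(\nu,\nu')\le\varepsilon\le1$, then, with an absolute constant $C$,*

$$d_{\mathrm{TV}}(\mathsf D\nu,\mathsf D\nu')\le C\varepsilon\log\frac{e\kappa}{\varepsilon\min\{1,\Delta\}}.$$

**Theorem 3 (Lower Bound).** *For every $A$ there are $\kappa_A$ and $C_A$ with the following property. Suppose that $c<1$ and that $\tau c$, $\tau/(\tau-1)$ and $1/(1-c)$ are at most $A$. Let $\kappa\ge\kappa_A$ and $\varepsilon\in(0,1]$. Then there are covariance laws $\nu,\nu'$ on $[1,\kappa]$, with finitely supported populations, such that*

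$$d_{\mathrm{TV}}(\nu,\nu')\le\varepsilon,\qquad d_{\mathrm{TV}}(\mathsf D\nu,\mathsf D\nu')\ge\frac1{C_A}\min\Bigl\{1,\ \varepsilon\log\frac{\kappa}{\tau c\,\varepsilon}\Bigr\}.$$

These are proved in Appendices B and C. A finitely supported population gives an algebraic Stieltjes transform. Hence the logarithm persists under the polynomial ansatz of [1] with unrestricted degree, even if the fit is required to be a covariance law.

The idea of the construction is as follows. A population atom of small weight $a$ at $1$ displaces the spectrum near $t<1$ by order $at/(1-t)$. A bulk of width $r$ near $t$ carries mass of order $r^2/t^2$. We fill most of $(1/\kappa,1-\sqrt a)$ with bulks slightly narrower than their displacement. Their total mass has order

$$a\int_{1/\kappa}^{1-\sqrt a}\frac{dt}{t(1-t)}\asymp a\log\frac\kappa a.$$

A rational change of variables cancels the displacement at ratio $c$, and it reappears at ratio $\tau c$.

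**Unbounded Condition Number.** For classical convolution, $d_{\mathrm{TV}}(\mu^{*k},\mu'^{*k})\le k\,d_{\mathrm{TV}}(\mu,\mu')$. The free analogue fails as badly as possible.

**Proposition 4.** *Let $\tau>1$, $\tau c\le1$ and $\varepsilon\in(0,1)$. There are covariance laws, with populations finitely supported in $(0,\infty)$, such that $d_{\mathrm{TV}}(\nu,\nu')\le\varepsilon$ and $d_{\mathrm{TV}}(\mathsf D\nu,\mathsf D\nu')\ge1-\varepsilon$. In particular, for every $\tau>1$ there are laws $\mu,\mu'$ with*

$$d_{\mathrm{TV}}(\mu,\mu')\le\varepsilon,\qquad d_{\mathrm{TV}}(\mu^{\boxplus\tau},\mu'^{\boxplus\tau})\ge1-\varepsilon.$$

**Short Decompressions.** The hypothesis of Theorem 2 says that $\beta_{c,\tau}$ has no atom at $\tau$. It cannot be weakened.

**Proposition 5.** *If $\tau(1-c)<1$, then for every $\kappa>1$ and $\varepsilon>0$,*

$$\mathcal M(\varepsilon,\kappa)\ge1-\frac{\tau-1}{\tau c}>0.$$

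Both propositions are proved in Appendix D.

## 4 Stability above the Real Axis

We return to the norm used in [1]. Let $m_\nu(z)=\int(t-z)^{-1}d\nu(t)$ and $\Gamma_y=\mathbb R+iy$. Let $\mu_2$ be the larger of the second moments of $\nu$ and $\nu'$.

> **Theorem 6.** There are absolute constants $C$ and $y_0>0$ such that the following hold.
>
> (i) For all laws $\nu,\nu'$, all $y>0$ and $1\le p<\infty$,
> $$\|m_{\mathsf D\nu}-m_{\mathsf D\nu'}\|_{L^p(\Gamma_y)}\le C\Bigl(1+\frac{\Delta\mu_2}{y^2}\Bigr)^{\frac{p-1}{3p}}\|m_\nu-m_{\nu'}\|_{L^p(\Gamma_y)}.$$
> (ii) If $\tau\ge2$, $\tau c\ge\frac12$ and $y\le y_0$, there are a covariance law $\nu$ and a law $\nu'\ne\nu$ with $\Delta\mu_2\le C$ for which the ratio of the two $L^2(\Gamma_y)$ norms is at least $y^{-1/3}/C$.

For $p=1$, the amplification is bounded by an absolute constant. For $p=2$, dilating the example in (ii) shows that the exponent $1/6$ is optimal. In particular, fix $c$, $y$ and a bound on $\mu_2$. The worst-case amplification then has order $\tau^{1/6}$ as $\tau\to\infty$. Passing to companion transforms multiplies it by $\tau$.

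## 5 Conclusions

In the range of Theorem 1, the worst-case error of DD depends on the target ratio but, up to constants, not on the decompression ratio. DD loses a logarithm of the accuracy and of the condition number, and both losses occur for covariance laws. Since DD is exact on those laws, every other extrapolation rule that is exact on them obeys the same lower bound.

**Limitations.** The results concern limiting laws, and do not estimate the initial error from a finite submatrix. The examples in Theorem 3 have many narrow bulks, so fits of fixed algebraic degree may behave better. The laws in Proposition 5 are not covariance laws, and the population in Theorem 6(ii) may have an atom at zero. We have not optimized the constants.

## Appendix A Notation and Transforms

We write $\|\sigma\|$ for the total variation norm, so $d_{\mathrm{TV}}(\nu,\nu')=\frac12\|\nu-\nu'\|$. This norm is lower semicontinuous under vague convergence. We use three published results.

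**Subordination [5].** For a law $\mu$ and $\tau>1$, put $H(w)=\tau w+(\tau-1)/m_\mu(w)$. There is an analytic map $\omega:\mathbb C^+\to\mathbb C^+$ with $H(\omega(z))=z$ and $m_{\mu^{\boxplus\tau}}=m_\mu\circ\omega$. The Nevanlinna representation gives a real $b_0$ and a positive measure $\rho$ with

$$H(w)=w+b_0+\int\frac{d\rho(t)}{w-t},\qquad\|\rho\|=(\tau-1)\operatorname{Var}(\mu).\tag{1}$$

Moreover, $\omega(z)$ is the only solution of $H(w)=z$ in $\mathbb C^+$. Indeed, every solution has $\int|w-t|^{-2}d\rho<1$, while two distinct solutions would give $\int(w_1-t)^{-1}(w_2-t)^{-1}d\rho=1$.

**Covariance Laws [13].** Given a population $\nu_\Sigma$ and a ratio $g>0$, let $\lambda$ be the restriction of $g\nu_\Sigma$ to $(0,\infty)$. The companion law $P_\lambda$ equals $g\,(\nu_\Sigma\boxtimes\mathrm{MP}_g)$ away from the origin. Put

$$k_t(u)=\frac{tu}{u-t}=t+\frac{t^2}{u-t},\qquad Z_\lambda(u)=u+\int k_t(u)\,d\lambda(t).$$

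For $z\in\mathbb C^+$, the unique solution of $Z_\lambda(u)=z$ in $\mathbb C^+$ is $u=-1/m_{P_\lambda}(z)$. The transform $m_{P_\lambda}$ extends continuously to $\mathbb R\setminus\{0\}$. Together with the open mapping theorem, this gives the following for real $x\ne0$.

- **(S1)** If $Z_\lambda(u)=x$ has a solution $u\in\mathbb C^+$, it is unique, it satisfies $\int t^2|u-t|^{-2}d\lambda=1$, and the density of $P_\lambda$ at $x$ is $\Im u/(\pi|u|^2)$. Otherwise the density is zero.
- **(S2)** The density is zero at $x=Z_\lambda(u)$ if $u$ is real, lies outside $\operatorname{supp}\lambda$, and satisfies $\int t^2(u-t)^{-2}d\lambda<1$.

**Carleson Embedding [10, Chapter II].** Let $\Lambda$ be a measure on $\mathbb C^+$ with $\Lambda(I\times(0,|I|))\le4|I|$ for every interval $I$. There is an absolute $C$ such that

$$\int|f|^p\,d\Lambda\le C\|f\|_{H^p}^p\qquad(f\in H^p,\ 1\le p<\infty).\tag{2}$$

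A standard consequence, for compactly supported signed measures $\sigma$, is

$$\Lambda\{|m_\sigma|>q\}\le C\|\sigma\|/q\qquad(q>0).\tag{3}$$

To see this, assume $\sigma\ge0$ and put $f=m_\sigma/(m_\sigma+iq)$. Then $|f|^2\le\Re f$, and $if$ is the Stieltjes transform of a positive measure of mass $\|\sigma\|/q$. Hence $\|f\|_{H^2}^2\le\pi\|\sigma\|/q$. Since $|f|\ge\frac12$ wherever $|m_\sigma|>q$, (2) gives (3).

## Appendix B Stability Analysis

### B.1 Transporting the Error

Put $\sigma=\nu'-\nu$ and $\nu_s=\nu+s\sigma$ for $s\in[0,1]$. Let $H_s$ and $\omega_s$ be the maps associated with $\underline{\nu_s}$.

**Lemma 7.** *For $z\in\mathbb C^+$, we have $\partial_sm_{\mathsf D\nu_s}(z)=\omega_s'(z)\,m_\sigma(\omega_s(z))$.*

*Proof.* Let $\underline m$ be the transform of $\underline{\nu_s}$. Then

$$\partial_s\underline m=c\,m_\sigma,\qquad\partial_sH_s=-\frac{(\tau-1)c\,m_\sigma}{\underline m^2},\qquad H_s'=\tau-\frac{(\tau-1)\underline m'}{\underline m^2}.$$

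Since $H_s'(\omega_s)\omega_s'=1$, the implicit function theorem applies to $H_s(\omega_s)=z$. It gives

$$\frac d{ds}\underline m(\omega_s)=c\,m_\sigma-\underline m'\,\frac{\partial_sH_s}{H_s'}=\frac{\tau c\,m_\sigma}{H_s'},$$

with all functions evaluated at $\omega_s$. Divide by $\tau c$. ∎

**Lemma 8.** *For any law and any $y>0$, the curve $\omega(\Gamma_y)$ lies in $\{\Im w\ge y\}$ and has length at most $4r$ inside every axis-parallel square of side $r$.*

*Proof.* By (1) and uniqueness, the curve consists of the points $x+iv\in\mathbb C^+$ with

$$\frac yv+\int\frac{d\rho(t)}{(x-t)^2+v^2}=1.\tag{4}$$

The left side decreases from $\infty$ to $0$ in $v$, with nonzero derivative. So the curve is the graph of a real-analytic function $v(x)\ge y$.

In the variables $x$ and $q=x^2+v^2$, the left side of (4) is

$$y(q-x^2)^{-1/2}+\int(q-2xt+t^2)^{-1}d\rho(t).$$

This is convex on $\{q>x^2\}$, and the set where it is at most one is the epigraph of $x^2+v(x)^2$. Therefore $(v^2)''\ge-2$. If $x_1,x_2$ are critical points of $v$ with $v(x_1)\ge v(x_2)$, expanding $v^2$ at $x_1$ gives

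$$(v(x_1)-v(x_2))^2\le v(x_1)^2-v(x_2)^2\le(x_1-x_2)^2.$$

If $v$ is not constant, cut the base of the square at its finitely many critical points. The pieces between critical points have total vertical variation at most $r$. At most two monotone pieces remain, each with vertical variation at most $r$ inside the square. The horizontal variation is at most $r$. ∎

Let $\Lambda_s$ be arc length on $\omega_s(\Gamma_y)$. By Lemma 8 it satisfies (2) and (3), uniformly in all parameters.

### B.2 Proof of Theorem 2

By Lemma 7,

$$\|m_{\mathsf D\nu}-m_{\mathsf D\nu'}\|_{L^1(\Gamma_y)}\le\int_0^1\!\!\int|m_\sigma|\,d\Lambda_s\,ds.$$

By Stieltjes inversion, it suffices to bound the right side uniformly in $y$.

For $|w|\le\frac12$ we have $|m_\sigma(w)|\le4\varepsilon$. For $|w|\ge2\kappa$ we have $|m_\sigma(w)|\le4\varepsilon\kappa/|w|^2$, because $\sigma$ has mass zero. By Lemma 8 and a dyadic decomposition, these regions contribute $O(\varepsilon)$. The remaining region $R=\{\frac12<|w|<2\kappa\}$ has $\Lambda_s(R)\le16\kappa$.

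Fix $w\in R$ on the curve. Let $Y=w/(w-T)$ with $T\sim\underline{\nu_s}$. The inequality $\Im H_s(w)>0$ is equivalent to

$$(\tau-1)\operatorname{Var}Y<|\mathbb EY|^2.$$

Let $X=t/(w-t)$ with $t\sim\nu_s$, and put $\psi=\mathbb EX=-1-w\,m_{\nu_s}(w)$. Then

$$\mathbb EY=1+c\psi,\qquad\operatorname{Var}Y=c\operatorname{Var}X+c(1-c)|\psi|^2.$$

The hypothesis is equivalent to $(\tau-1)(1-c)\ge c$, so the terms in $|\psi|^2$ can be dropped. This leaves

$$\Delta\operatorname{Var}X\le1+2|\psi|\le3+2|w|\,|m_{\nu_s}(w)|.$$

Now $-w\,m_\sigma(w)=\int(X-\psi)\,d\sigma$, and $|\sigma|\le\nu_s/\min\{s,1-s\}$. By Cauchy–Schwarz,

$$|m_\sigma(w)|^2\le B\bigl(12+4|m_{\nu_s}(w)|\bigr),\qquad B=\frac1{\min\{1,\Delta\}\min\{s,1-s\}^2}.$$

For $q\ge5B$, the inequality $|m_\sigma(w)|>q$ therefore forces $|m_{\nu_s}(w)|>q^2/(8B)$. Applying (3) to $\sigma$ and to $\nu_s$ yields

$$\int_R|m_\sigma|\,d\Lambda_s\le\int_0^{\varepsilon/\kappa}16\kappa\,dq+\int_{\varepsilon/\kappa}^{5B/\varepsilon}\frac{C\varepsilon}q\,dq+\int_{5B/\varepsilon}^\infty\frac{CB}{q^2}\,dq\le C'\varepsilon\log\frac{5B\kappa}{\varepsilon^2}.$$

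Integrating over $s$ completes the proof. ∎

### B.3 Proof of Theorem 6(i)

Put $S=\Delta\mu_2$, so that $\|\rho\|\le S$ in (1). We may assume $S>0$. Let $w=\omega_s(z)$ with $z\in\Gamma_y$, and let $v=\Im w$. By (4) and Cauchy–Schwarz,

$$\Re H_s'(w)=\frac yv+2v^2\int\frac{d\rho(t)}{|w-t|^4}\ge\frac yv+\frac{2(v-y)^2}S.$$

This is at least $\frac12$ if $v\le2y$. Otherwise it is at least $y/v+v^2/(2S)\ge\frac32(y^2/S)^{1/3}$. Hence $|\omega_s'|\le2(1+S/y^2)^{1/3}$ on $\Gamma_y$.

Apply (2) in the half-plane $\{\Im w>y\}$, where $m_\sigma\in H^p$, to obtain

$$\int_{\Gamma_y}|\omega_s'|^p\,|m_\sigma\circ\omega_s|^p\le\sup_{\Gamma_y}|\omega_s'|^{p-1}\int|m_\sigma|^p\,d\Lambda_s\le C\sup_{\Gamma_y}|\omega_s'|^{p-1}\,\|m_\sigma\|_{L^p(\Gamma_y)}^p.$$

If $\rho=0$, the curve is $\Gamma_y$ and the last step is trivial. Lemma 7 and Minkowski's inequality finish the proof. ∎

## Appendix C The Lower Bound

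### C.1 A Single Bulk

We first show that a perturbed semicircle depends on the perturbation in a Lipschitz way. Call $e$ *admissible* if $\xi e(\xi)$ is analytic on $|\xi|\le5$, real on the real axis, and $\|e\|:=\max_{|\xi|=5}|e(\xi)|$ is below a small absolute constant.

**Lemma 9.** *For admissible $e$ and $x\in[-3,3]$, the equation $\xi+\xi^{-1}+e(\xi)=x$ has exactly two roots in $|\xi|<5$, and their product is $1+O(\|e\|)$. Let $\xi_e(x)$ be the root in $\mathbb C^+$ if the roots are nonreal, and their midpoint otherwise. For admissible $e$ and $\tilde e$,*

$$\int_{-3}^3|\xi_e-\xi_{\tilde e}|\,dx=O(\|e-\tilde e\|).$$

*Proof.* For complex $|x|\le4$ and $|\xi|=5$, we have $|\xi^2-x\xi+1|\ge4$. Rouché's theorem gives two roots $\xi_1,\xi_2$. The power sum $\xi_1^k+\xi_2^k$ differs from its value at $e=0$ by

$$-\frac k{2\pi i}\oint_{|\xi|=5}\xi^{k-1}\log\Bigl(1+\frac{\xi e(\xi)}{\xi^2-x\xi+1}\Bigr)d\xi.$$

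So the sum, the product and $D_e=(\xi_1-\xi_2)^2$ are analytic in $x$ and uniformly Lipschitz in $e$. By Cauchy's estimate, $D_e$ is $C^1$-close to $x^2-4$ on $[-3,3]$. Hence $\int_{-3}^3|D_e|^{-1/2}dx=O(1)$. To conclude, use

$$2\xi_e=\xi_1+\xi_2+i\sqrt{(-D_e)_+}$$

and the inequality $|\sqrt{p_+}-\sqrt{q_+}|\le|p-q|/\sqrt{|p|}$ for real $p\neq0$ and $q$. ∎

### C.2 The Two Populations

Put $\gamma=\tau c$ and $\theta=1/\tau$. In the rest of this appendix, implied constants depend only on $A$. Fix a small $\eta=\eta(A)$, and set

$$b=\frac1\kappa\Bigl(\frac{1+\sqrt c}{1-\sqrt c}\Bigr)^2.$$

Take $\kappa_A$ so large that $b\le\min\{\eta^3,\kappa^{-1/2}\}$. Let $a\in(0,1]$ satisfy

$$a\log(\kappa/a)\le\eta^4\gamma/A,\tag{5}$$

and put $d=\sqrt a/\eta$. Then $a^{1/2}\le d\le a^{1/4}\le\eta$.

**The First Population.** Let $h(u)=au/(1-u)=-a\,k_1(u)$. Define

$$t_0=b,\qquad t_1=b/\eta^2,\qquad t_{j+1}=t_j+4h_j\quad(j\ge1),\qquad h_j=h(t_j),$$

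and let $N$ be the last index with $t_N\le1-d$. Put $\alpha_j=a/(1-t_j)^2\le\eta^2$ for $0\le j\le N$. For $1\le j\le N$, put

$$r_j=\eta h_j,\qquad\ell_j=\frac{r_j^2}{t_j^2}=\frac{\eta^2a\,h_j}{t_j(1-t_j)}.$$

Since $h_j\le\eta^2\min\{t_j,1-t_j\}$, the following sums over $1\le j\le N$ are comparable to integrals over $[t_1,t_{N+1}]$. Using $b\le t_1\le b^{1/3}$ and (5), we get

$$M:=\sum\ell_j\asymp\eta^2a\log\frac\kappa a,\qquad\sum\alpha_j\ell_j\lesssim\eta^2a^2(\log\kappa+d^{-2})\lesssim\eta^4a,\tag{6}$$

$$\sum\frac{r_j}{t_j^2}\lesssim\frac1b,\qquad\sum\frac{r_j}{(1-t_j)^2}\lesssim\frac1d.\tag{7}$$

Set $a_0=a(1-c)/(1-\theta a)$, $\ell_0=\gamma-a_0-M\in[\gamma/2,\gamma]$ and $r_0=b\sqrt{\ell_0}$. Define

$$\lambda=a_0\delta_b+\sum_{j=0}^N\ell_j\delta_{t_j},\qquad W=\sum_{j=0}^N\ell_jk_{t_j}.$$

The measure $\lambda$ has mass $\gamma$.

**The Second Population.** The Joukowski map

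$$f(u)=u-\theta h(u)=u+\theta a+\frac{\theta a}{u-1}$$

is univalent on $|u-1|>\sqrt{\theta a}$. Let $\phi$ be its inverse. On $U=\{d/2\le|w-1|\le2\}$, the function $\phi$ is real on the real axis, and the equation $f(\phi(w))=w$ gives

$$\phi'(w),\quad\frac{\phi(w)}w,\quad\frac{1-\phi(w)}{1-w}\ =\ 1+O\Bigl(\frac a{|1-w|^2}\Bigr)=1+O(\eta^2).\tag{8}$$

The two solutions of $f(u)=t_j$ are $\tilde t_j=\phi(t_j)\ge t_j$ and

$$\hat t_j=1-\frac{\theta a}{1-\tilde t_j}=1-O(\eta^2d).$$

The rational function $W\circ f$ has simple poles at these points and no others. Its residue at $\tilde t_j$ is $r_j^2\phi'(t_j)>0$. Its residue at $\hat t_j$ is $r_j^2/f'(\hat t_j)$, which is negative and $O(\alpha_jr_j^2)$. It vanishes at zero and is bounded at infinity. Hence

$$W\circ f=\sum_{j=0}^N\tilde\ell_jk_{\tilde t_j}-\sum_{j=0}^N\hat\ell_jk_{\hat t_j},\tag{9}$$

where $\tilde\ell_j\tilde t_j^2=r_j^2\phi'(t_j)$ and $0<\hat\ell_j\lesssim\alpha_jr_j^2$. By (6), $\hat M:=\sum\hat\ell_j\lesssim\eta^4a$. Define the positive measure

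$$\tilde\lambda=\sum_{j=0}^N\tilde\ell_j\delta_{\tilde t_j}+(a-\hat M)\delta_1.$$

Differentiating (9) at zero gives $\sum\tilde\ell_j-\hat M=(1-\theta a)(\gamma-a_0)=\gamma-a$. So $\tilde\lambda$ also has mass $\gamma$.

Let $\nu,\nu'$ be the covariance laws with populations $\lambda/\gamma$ and $\tilde\lambda/\gamma$. The populations lie in $[b,1]$, so both laws lie in $[b(1-\sqrt c)^2,(1+\sqrt c)^2]$, which is a dilate of $[1,\kappa]$. Their companions are $P_{\theta\lambda},P_{\theta\tilde\lambda}$ before DD, and $P_\lambda,P_{\tilde\lambda}$ after it.

**The Key Identities.** For $\vartheta\in\{\theta,1\}$ and $w\in U$, equation (9) gives

$$\begin{aligned}Z_{\vartheta\lambda}(w)&=w+\vartheta W(w)+\vartheta E(w),\\ Z_{\vartheta\tilde\lambda}(\phi(w))&=w+\vartheta W(w)+\vartheta\tilde E(w)-(\vartheta-\theta)\,h(\phi(w)),\end{aligned}\tag{10}$$

where $E=a_0k_b$ and $\tilde E=\sum_j\hat\ell_j(k_{\hat t_j}-k_1)\circ\phi$. The last term in (10) vanishes at the initial ratio. Since

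$$k_t(u)-k_1(u)=\frac{u^2(t-1)}{(u-t)(u-1)},$$

the errors satisfy

$$|E(w)|\lesssim\frac{ab\,|w|}{|w-b|},\qquad|\tilde E(w)|\lesssim\frac{\eta^2ad\,|w|^2}{|1-w|^2}.\tag{11}$$

For $j\ge1$, both are $O(\eta^2h_j)$ on $|w-t_j|\le2h_j$.

### C.3 Separation of the Bulks

Define the *radius* of an atom of mass $\ell$ at $t$ to be $R_t=t\sqrt\ell$.

**Lemma 10.** *For either $\lambda$ or $\tilde\lambda$, if $t$ is an atom nearest to $u\in\mathbb C$, then*

$$\sum_{t'\ne t}\frac{R_{t'}^2}{|u-t'|^2}=O(\eta^2).$$

*Proof.* Since $|u-t'|\ge|t-t'|/2$, we may take $u=t$. By (8), it suffices to treat the points $b,t_1,\dots,t_N,1$ with radii $b\sqrt\gamma,r_1,\dots,r_N,\sqrt a$. The point $b$ contributes $O(b^2/t_1^2)=O(\eta^4)$, and the point $1$ contributes at most $a/d^2=\eta^2$.

Let $k\ge1$. If $|t-t_k|\ge\frac12\min\{t_k,1-t_k\}$, then $t_k$ contributes at most $4\ell_k+4\alpha_k\ell_k/a$. These terms sum to $O(\eta^4)$ by (5) and (6). Otherwise $t=t_j$ for some $j\ge1$, and $h\asymp h_k$ between $t_j$ and $t_k$. Then $|t_j-t_k|\gtrsim|j-k|h_k$, so these terms sum to $O(\eta^2)$. ∎

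In particular, $R_t=O(\eta)|t-t'|$ for any two atoms. Now scale either measure by $\vartheta\in\{\theta,1\}$. By (S1) and Lemma 10, a nonreal solution of $Z(u)=x$ satisfies

$$|u-t|=\sqrt\vartheta R_t\,(1+O(\eta^2))\tag{12}$$

for its nearest atom $t$. We call the part of the law arising from such solutions the *bulk of $t$*. By (S1), the bulks are mutually singular and exhaust the law away from zero.

Put $W_j(w)=W(w)-r_j^2/(w-t_j)$. By Lemma 10, $W_j'=O(\eta^2)$ wherever $t_j$ is the nearest atom of $\lambda$. Set

$$\varrho=\sqrt\vartheta\,r_j,\qquad w=t_j+\varrho\xi,\qquad x_j=t_j+\vartheta W_j(t_j).$$

Then, with an error that is analytic on $|\xi|\le5$,

$$w+\vartheta W(w)=x_j+\varrho\bigl(\xi+\xi^{-1}+O(\eta^2)\bigr).\tag{13}$$

### C.4 The Initial Laws Are Close

Take $\vartheta=\theta$ and $0\le j\le N$. By (10) and (13), $Z_{\theta\lambda}(w)$ has the form $x_j+\varrho(\xi+\xi^{-1}+e_j(\xi))$. The same holds for $Z_{\theta\tilde\lambda}(\phi(w))$ with some $\tilde e_j$, and $e_j-\tilde e_j=\theta(E-\tilde E)/\varrho$. From (11),

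$$\|e_0-\tilde e_0\|\lesssim\frac a{\ell_0},\qquad\|e_j-\tilde e_j\|\lesssim\frac1{r_j}\Bigl(ab+\frac{ad\,t_j^2}{(1-t_j)^2}\Bigr)\quad(j\ge1).\tag{14}$$

For $j=0$ we used $\varrho\le b$, which makes both errors $O(ab^2/\varrho)$ on $|\xi|=5$. Also $\|e_j\|,\|\tilde e_j\|=O(\eta)$ for every $j$, by (5), (11) and (13). Thus Lemma 9 applies.

By (8) and (12), solutions in the bulks of $t_j$ and $\tilde t_j$ have $|\xi|=1+O(\eta^2)$. Both bulks therefore lie in $x_j+\varrho[-3,3]$ and are described by the roots in Lemma 9. Write $w=t_j+\varrho\xi_{e_j}$ and $\tilde w=t_j+\varrho\xi_{\tilde e_j}$. By (S1) and (8), the two bulk densities are

$$\frac{\Im w}{\pi|w|^2}\qquad\text{and}\qquad\frac{\Im\phi(\tilde w)}{\pi|\phi(\tilde w)|^2}=\frac{\Im\tilde w}{\pi|\tilde w|^2}\bigl(1+O(\alpha_j)\bigr),$$

each read as zero when its argument is real.

If $w$ is nonreal, then $|\xi_{e_j}|=1+O(\eta)$. Since $\varrho\le\sqrt c\,t_j$, this gives $|w|\gtrsim t_j$, and likewise for $\tilde w$. So the densities differ by $O((|w-\tilde w|+\alpha_j\varrho)/t_j^2)$. By Lemma 9, their $L^1$ distance is

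$$O\bigl(\theta\ell_j(\|e_j-\tilde e_j\|+\alpha_j)\bigr).$$

By (6), (7) and (14), these distances sum to $O(\theta a)$. The only bulk left is that of the atom $1$ of $\tilde\lambda$. It too has mass $O(\theta a)$, because both companion laws have mass $c$ away from zero. Dividing by $c=\theta\gamma$ gives

$$d_{\mathrm{TV}}(\nu,\nu')\le C_1a/\gamma\tag{15}$$

for some $C_1=C_1(A)\ge A$.

### C.5 The Decompressed Laws Are Far Apart

Take $\vartheta=1$ and $1\le j\le N$, and let $I_j=x_j+[-3r_j,3r_j]$. Compare the first line of (10) with the case $e=0$ of Lemma 9, for which $\int\Im\xi_e\,dx=\pi$. The bulk of $t_j$ in $P_\lambda$ lies in $I_j$ and has mass $\ell_j(1+O(\eta))$. Hence $P_\lambda$ gives mass at least $M/2$ to $\bigcup_jI_j\setminus\{0\}$.

We claim that $P_{\tilde\lambda}$ gives this set no mass. Let $w$ range over the real interval $t_j+(1-\theta)h_j[\frac12,\frac32]$, and recall that $1-\theta\ge1/A$. On this interval,

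$$W(w)=W_j(t_j)+O(\eta^2h_j),\qquad h(\phi(w))=h_j(1+O(\eta^2)).$$

The second line of (10) becomes

$$Z_{\tilde\lambda}(\phi(w))=x_j+(w-t_j)-(1-\theta)h_j+O(\eta^2h_j).$$

For small $\eta$, these values cover $I_j$. By (8), the atom of $\tilde\lambda$ nearest to $u=\phi(w)$ is $\tilde t_j$, at distance $\gtrsim h_j$. Lemma 10 then gives $\int t^2(u-t)^{-2}d\tilde\lambda=O(\eta^2)<1$, and (S2) proves the claim. Therefore

$$d_{\mathrm{TV}}(\mathsf D\nu,\mathsf D\nu')\ge\frac M{2\gamma}\gtrsim\eta^2\,\frac a\gamma\log\frac\kappa a.\tag{16}$$

Finally, let $a$ be the largest number in $(0,\varepsilon\gamma/C_1]$ satisfying (5). Since $a\log(\kappa/a)$ increases on $(0,1]$,

$$\frac a\gamma\log\frac\kappa a=\min\Bigl\{\frac{\eta^4}A,\ \frac\varepsilon{C_1}\log\frac{C_1\kappa}{\gamma\varepsilon}\Bigr\}.$$

Equations (15) and (16) prove Theorem 3. ∎

## Appendix D Further Examples

### D.1 Proof of Proposition 4

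Consider a finite population $\sum_jp_j\delta_{\sigma_jK^{-j}}$, with $p_j,\sigma_j>0$, at a ratio $g\le1$. Put $B_j=1-g\sum_{i<j}p_i\ge gp_j$. As $K\to\infty$,

$$K^jZ(K^{-j}u)\longrightarrow B_ju+gp_j\,k_{\sigma_j}(u)$$

locally uniformly on $\mathbb C^+$. The limit is $B_j$ times the map of the population $\delta_{\sigma_j}$ at ratio $gp_j/B_j$. Let $Y_j\sim\mathrm{MP}_{gp_j/B_j}$.

Nonreal solutions persist by Hurwitz's theorem. So by (S1), the density of the covariance law, dilated by $K^j$, converges to that of $p_j\operatorname{Law}(B_j\sigma_jY_j)$ wherever the latter is positive. Different scales become mutually singular, and the masses $p_j$ sum to one. By Fatou's lemma, the covariance law is within $o(1)$ in total variation of

$$\sum_jp_j\operatorname{Law}(K^{-j}B_j\sigma_jY_j).\tag{17}$$

For the first population, take $p_j=1/N$ and $\sigma_j=1$ for $1\le j\le N$. For the second, put $\alpha=\varepsilon/4$ and $N'=\lfloor(1-\alpha)N\rfloor$. Place mass $\alpha$ at $1$, take

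$$p_j'=\frac{1-c\alpha}N,\qquad\sigma_j'=\frac1{1-c\alpha}\qquad(1\le j\le N'),$$

and place the remaining mass at $K^{-N'-1}$.

At $g=c$, we have $B_j'=(1-c\alpha)B_j$ for $1\le j\le N'$. The corresponding laws in (17) coincide, so

$$d_{\mathrm{TV}}(\nu,\nu')\le1-(1-c\alpha)N'/N+o(1)\le2\alpha+1/N+o(1).$$

At $g=\tau c$, we have instead

$$B_j'\sigma_j'=B_j-\frac{\Delta\alpha}{1-c\alpha}.$$

The variables $B_jY_j$ and $B_j'\sigma_j'Y_j'$ lie within $O(N^{-1/2})$ of $B_j$ and $B_j'\sigma_j'$. For large $N$ their supports are disjoint, so

$$d_{\mathrm{TV}}(\mathsf D\nu,\mathsf D\nu')\ge N'/N-o(1).$$

Take $N$ large and then $K$ large. For the last assertion, set $c=1/\tau$ and take $\mu,\mu'$ to be the companion laws. ∎

### D.2 Proof of Proposition 5

Put $\beta=\tau-(\tau-1)/c\in(0,1]$ and $\tau'=\tau/\beta>1$. Given a law $\mu$, let $\nu_h$ be its image under $x\mapsto1+hx$. For small $h>0$ it is supported in $[1,\kappa]$. Its companion transform satisfies $h\,\underline m(1+hw)\to c\,m_\mu(w)$ as $h\to0$. Hence, locally uniformly on $\mathbb C^+$,

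$$\frac{H(1+hw)-\tau}{h\beta}\longrightarrow\tau'w+\frac{\tau'-1}{m_\mu(w)}.$$

The limit is the map $H$ for $\mu^{\boxplus\tau'}$. By Hurwitz's theorem and uniqueness of subordination,

$$h\beta\,m_{\mathsf D\nu_h}(\tau+h\beta z)\longrightarrow\frac\beta\tau\,m_{\mu^{\boxplus\tau'}}(z).$$

So the image of $\mathsf D\nu_h$ under $x\mapsto(x-\tau)/(h\beta)$ converges vaguely to $(\beta/\tau)\mu^{\boxplus\tau'}$.

Apply this to the pair $\mu,\mu'$ of Proposition 4, with exponent $\tau'$ and accuracy $\varepsilon'\le\varepsilon$. Lower semicontinuity gives $\mathcal M(\varepsilon,\kappa)\ge(1-\varepsilon')\beta/\tau$. Let $\varepsilon'\to0$. ∎

### D.3 Proof of Theorem 6(ii)

We place the perturbation where two bulks will merge. All constants here are absolute.

Let $\chi$ be the law whose density consists of two equal symmetric triangles, on $[1,2]$ and $[3,4]$. On $(2,3)$, the function $Q(u)=\int t^2(u-t)^{-2}d\chi$ satisfies $Q\ge2$ and $Q''>0$, and it diverges at both ends. Let $u_0$ be its minimizer, and put $\lambda=\chi/Q(u_0)$. Since $\|\lambda\|\le\frac12\le\tau c$, adding mass at zero to $\lambda/(\tau c)$ gives a population. Let $\nu$ be its covariance law.

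By construction, $Z_\lambda'(u_0)=Z_\lambda''(u_0)=0$ and $Z_\lambda'''(u_0)<0$. Put $x_0=Z_\lambda(u_0)$. Cauchy–Schwarz gives $|x_0/u_0-1|\le\|\lambda\|^{1/2}$, so $x_0\in(0,6)$.

Let $z=x+iy$ with $|x-x_0|\le y$ and $y$ small. Inverting the cubic singularity gives a solution $u(z)\in\mathbb C^+$ of $Z_\lambda(u)=z$ with

$$|u-u_0|\asymp\Im u\asymp y^{1/3},\qquad|u'|\asymp y^{-2/3}.$$

By uniqueness, $u=-1/m_{P_\lambda}$. The subordination function of $\underline\nu$ is therefore $\omega=z/\tau+(1-1/\tau)u$. As $\tau\ge2$, it satisfies the same estimates around the point

$$w_0=x_0/\tau+(1-1/\tau)u_0\in[1,6].$$

Let $\nu_+$ be $\nu$ conditioned on $(0,\infty)$. It equals $\chi\boxtimes\mathrm{MP}_{\|\lambda\|/\tau}$ and is supported in $[\frac14,9]$. Its defining equation gives $z\,m_{\nu_+}(z)=\zeta\,m_\chi(\zeta)$ for some $\zeta\in\mathbb C^+$. The right side is bounded, because $\chi$ has a Lipschitz density. Hence $|m_{\nu_+}(z)|\lesssim(1+|z|)^{-1}$.

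Let $\upsilon$ be uniform on $w_0+[-y^{1/3},y^{1/3}]$. Put $\sigma=\upsilon-\nu_+$ and $\nu'=\nu+s\sigma$. For small $s>0$, $\nu'$ is a law and $\Delta\mu_2=O(1)$. Plancherel's theorem gives

$$\|m_\sigma\|_{L^2(\Gamma_y)}\lesssim y^{-1/6}.$$

For $|x-x_0|\le y$, we have $\Im m_\upsilon(\omega(z))\gtrsim y^{-1/3}$, and so $|\omega'\,m_\sigma(\omega)|\gtrsim1/y$. By Lemma 7 and Fatou's lemma,

$$\liminf_{s\to0}\frac1s\,\|m_{\mathsf D\nu'}-m_{\mathsf D\nu}\|_{L^2(\Gamma_y)}\gtrsim y^{-1/2}.$$

For small $s$, the ratio of the two norms is therefore $\gtrsim y^{-1/3}$. ∎
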